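# Recurrent perceptrons: Asymptotically minimal number of hidden units for truncated Volterra series of fixed order N ≥ 3

Claude

*Autonomous unpublished manuscript*

Abstract—**A discrete Volterra series with one input, truncated at order $N$ and memory $d$, has $D=\binom{N+d}{N}$ coefficients. Let $N\ge3$ be fixed and $d\to\infty$. By a theorem of Trenn, a multilayer perceptron of any depth needs at least $(2-o(1))\sqrt D$ hidden units to match every such series. This paper determines how far that number can be lowered by feedback. For a single recurrent hidden layer, $(1+o(1))\sqrt D$ units are necessary and sufficient, including the units which store past inputs. The activation function may be any smooth function which is analytic and not a polynomial on some interval. The networks match all $D$ coefficients exactly. Started in a locally stable steady state, they also follow the series with any prescribed accuracy, uniformly in time, for inputs bounded by one. No bound is imposed on the weights.**

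Index Terms—**recurrent perceptron, Volterra series, approximation order, number of hidden units**

## I. Introduction

A standard model of a nonlinear system with scalar input $u$ and output $y$ is the truncated Volterra series, or Kolmogorov-Gabor polynomial,

$$y(t)=P\big(u(t),u(t-1),\dots,u(t-d+1)\big). \tag{1}$$

Here $P$ has degree at most $N$, so the model has $D=\binom{N+d}{N}$ coefficients. Such models approximate all time-invariant systems with fading memory [2]. There are two common ways of replacing (1) by a neural network:

- the last $d$ inputs are stored externally and fed to a multilayer perceptron (MLP) [3], [4],
- only the current input is supplied, and the hidden layer is fed back to itself [5].

For the first way, Trenn [1] asked how many hidden units are needed for *approximation order* $N$, that is, for every $P$ to occur as the Taylor polynomial of the network. He proved that one hidden layer needs at least $D/(d+2)$ units. For $N\ge3$ and large $d$ he proved that every MLP needs at least

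$$2\sqrt{D+2(d+1)}-d-3 \tag{2}$$

units. The reason for (2) is that $n$ units arranged in layers have at most $n^2/4$ weights between them.

A recurrent layer of $n$ units has $n^2$ such weights, so counting leaves room for halving (2). It is not evident that this room can be used. The network has to store the past itself and to deliver an output in every step. Moreover, the feedback loops give it infinite memory, whereas (1) has finite memory. This leads to the following question:

*How many hidden units does a recurrent network need for approximation order $N$, and can it beat the bound which holds for all MLPs?*

For fixed $N\ge3$ and $d\to\infty$ the answer is $(1+o(1))\sqrt D$ (Theorem 12). This holds for every smooth activation function which is analytic and not a polynomial on some interval. Hence feedback lowers (2) by a factor of two and by no more. Asymptotically, one weight per Volterra coefficient is enough.

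That recurrent networks can approximate systems with fading memory is well known, see, e.g., [6]. The closest results on size concern computations without feedback. Paterson and Stockmeyer [7] evaluate polynomials of degree $N$ in one variable with $O(\sqrt N)$ nonscalar multiplications. Lovett [8] obtains $\sqrt D\,(Nd)^{O(1)}$ multiplications in $d$ variables. Madden [9] determines, up to a factor of two, how many units a feedforward network needs to interpolate generic data. For (1), cutting each monomial into two halves gives a construction of size $O(d^{\lceil N/2\rceil})$. This exceeds $\sqrt D$ by a factor depending on $N$ if $N$ is even, and by a factor of order $\sqrt d$ if $N$ is odd. Both losses are removed here.

The construction borrows several ideas. Cutting monomials into two factors is taken from [7], [8]. Forming products from a bounded number of units is classical [10], [11]. Computing only some shifts of a signal and recovering the others by delays resembles the polyphase decomposition of filter banks [12]. Lemma 10 is modelled on the interlacing condition of Schoenberg and Whitney [13].

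The result concerns the number of units only. The weights may be very large, and training is not discussed. Volterra coefficients of order above $N$, or with a lag of $d$ or more, are not required to vanish, but their total effect on the output is made arbitrarily small.

Section II defines the network. Section III relates approximation order to uniform accuracy. Section IV gives the lower bound, the steps of the construction and the main result. The proofs are collected in the Appendix.

The following notation is used. $\mathcal T_N\{f\}$ is the Taylor polynomial of $f$ of degree $N$ at zero. The variable $x_a$ stands for $u(t-a)$, and $a$ is called its *lag*. The delay by one step is $S$, so $Sx_a=x_{a+1}$ and $S(PQ)=SP\cdot SQ$. The space of real polynomials in $x_0,\dots,x_{d-1}$ of degree at most $N$ without constant term is $\mathcal P_{N,d}$. Throughout,

$$k=\lfloor N/2\rfloor,\qquad l=\lceil N/2\rceil,\qquad D=\binom{N+d}{N}=(1+o(1))\frac{d^N}{N!}.$$

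Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to $d\to\infty$ with $N$ fixed.

## II. The recurrent perceptron (RP)

**Definition 1 (Recurrent perceptron):** An RP with $n$ hidden units and activation function $\sigma:\mathbb R\to\mathbb R$ consists of a matrix $\mathbf W\in\mathbb R^{n\times n}$ and vectors $\mathbf v,\mathbf b,\mathbf c,\mathbf h^0\in\mathbb R^n$. Its state and output are given by $\mathbf h(0)=\mathbf h^0$ and

$$\mathbf h(t)=\sigma\big(\mathbf W\mathbf h(t-1)+\mathbf v\,u(t)+\mathbf b\big),\qquad y(t)=\mathbf c\cdot\mathbf h(t),\qquad t\ge1,$$

where $\sigma$ acts on each component. The initial state is *steady* if $\mathbf h^0=\sigma(\mathbf W\mathbf h^0+\mathbf b)$. A steady state is *stable* if $\operatorname{diag}\big(\sigma'(\mathbf W\mathbf h^0+\mathbf b)\big)\mathbf W$ has spectral radius less than one.

**Definition 2 (RP function):** The RP function $f_{\rm RP}:\mathbb R^d\to\mathbb R$ maps $(x_0,\dots,x_{d-1})$ to the output $y(d)$ produced by the inputs $u(d-a)=x_a$.

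If $\mathbf h^0$ is steady, then $\mathcal T_N\{f_{\rm RP}\}$ is the Volterra series of the network, truncated at order $N$ and memory $d$.

An activation function is called *admissible* if it is smooth on $\mathbb R$ and is analytic and not a polynomial on some open interval. Examples are the logistic function, $\tanh$ and the sine. Each derivative of such a function has only countably many zeros in the interval. Hence there is a point $b_0$ in the interval with $\sigma^{(i)}(b_0)\ne0$ for all $i\ge0$. The function

$$\varphi(z)=\sigma(b_0+z)-\sigma(b_0)$$

is holomorphic on an open disc $\Delta$ around zero.

The constructions use *centred networks*

$$\mathbf z(t)=\varphi\big(\mathbf W\mathbf z(t-1)+\mathbf v\,u(t)\big),\qquad y(t)=\mathbf c\cdot\mathbf z(t),$$

with real weights and $\mathbf z(t)=0$ for $t\le0$. The substitution $\mathbf h=\mathbf z+\sigma(b_0)\mathbf 1$ gives an RP with steady initial state, whose output differs only by a constant. This state is stable exactly if $\varphi'(0)\mathbf W$ has spectral radius less than one. One further unit, without incoming weights, adds any desired constant to the output.

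## III. Approximation order

The following definition carries the notion of [1] over to RPs.

**Definition 3 (Approximation order):** RPs with $n$ hidden units achieve approximation order $N$ with memory $d$ if, for every $f\in\mathcal C^N([-1,1]^d\to\mathbb R)$, one of them satisfies $\mathcal T_N\{f_{\rm RP}\}=\mathcal T_N\{f\}$. The least such $n$ is denoted by $n^*(N,d)$.

It is easier to construct accurate networks first and to correct their coefficients afterwards. For this purpose complex inputs are allowed. A *test input* is a complex sequence with $|u(t)|\le1$ for all $t$ and $u(t)=0$ for $t\le0$. A *signal* is a quantity which depends on the test input and on $t$. Its norm $\|\cdot\|$ is the supremum of its modulus over both. In particular, polynomials in $x_0,x_1,\dots$ are signals. In the rest of this section $\sigma$ is admissible.

**Definition 4 (Cost of a space):** Let $V$ be a finite-dimensional space of real polynomials without constant term. Its cost $\nu(V)$ is the least $n$ with the following property. For every compact $\mathcal K\subset V$ and every $\delta>0$ there is a family of stable centred networks with $n$ units, one for each $P\in\mathcal K$, such that

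- the weights depend continuously on $P$,
- the arguments of $\varphi$ stay in $\Delta$ for all test inputs,
- $\|y-P\|\le\delta$.

The cost is monotone in $V$. Running networks in parallel gives $\nu(V+V')\le\nu(V)+\nu(V')$.

**Proposition 5 (From accuracy to order):** Let $P$ be a real polynomial of degree at most $N$ in $d$ variables and let $\delta>0$. There is an RP with $\nu(\mathcal P_{N,d})+1$ units and a stable steady initial state such that $\mathcal T_N\{f_{\rm RP}\}=P$ and

$$\big|y(t)-P\big(u(t),\dots,u(t-d+1)\big)\big|\le\delta \tag{3}$$

for all $t\ge1$ and all inputs with values in $[-1,1]$, where $u(t)=0$ for $t\le0$.

The auxiliary parts of the network are built from the following standard device.

**Lemma 6 (Products):** There is a constant $c_N$ with the following property. For $1\le r\le N$ and $R,\delta>0$ there are $\gamma_i\in\mathbb R$ and $\mathbf w_i\in\mathbb R^r$, $1\le i\le c_N$, such that $\mathbf w_i\cdot\boldsymbol\xi\in\Delta$ and

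$$\Big|\sum_i\gamma_i\varphi(\mathbf w_i\cdot\boldsymbol\xi)-\xi_1\cdots\xi_r\Big|\le\delta$$

for all $\boldsymbol\xi\in\mathbb C^r$ with $\max_i|\xi_i|\le R$.

A signal is called *stored* if it is a linear combination of the states of the units. It is called *available* if it is a linear combination of $x_0$ and of stored signals delayed by one step. Thus the stored signals are the possible outputs, and the available signals are the possible arguments of $\varphi$.

By Lemma 6, a group of $c_N$ units can store the product of up to $N$ bounded available signals with arbitrarily small error. Such a group is called a *gate*. A gate with one factor simply stores an available signal. If gates are connected without cycles, the accumulated errors can be made arbitrarily small, uniformly in time.

For example, a chain of gates stores $x_0,\dots,x_{d-1}$ and makes all linear forms in these variables available. Every element of $\mathcal P_{2,d}$ equals $\ell+\sum_a x_a\ell_a$, with linear forms $\ell,\ell_a$ which depend linearly on it. Hence $d+1$ further gates give

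$$\nu(\mathcal P_{2,d})=O(d). \tag{4}$$

## IV. Number of necessary and sufficient hidden units

The lower bound is obtained by the counting method of [1].

**Proposition 7 (Necessary number):** For every smooth $\sigma$ and all $N,d\ge1$,

$$n^*(N,d)\ge\sqrt{D+4}-2 .$$

If $\sigma$ is the logistic function or $\tanh$, the same number of units is necessary even if the RP functions only have to approximate every polynomial of degree at most $N$ arbitrarily well, uniformly on $[-1,1]^d$.

To attain this bound, almost every entry of $\mathbf W$ must control a coefficient of its own. Almost every unit is therefore given two tasks. As a sender, unit $i$ produces a monomial $B_i$ of degree $l$. As a receiver, unit $j$ takes a weighted sum of the signals $SB_i$, which is then multiplied by a monomial $A_j$ of degree $k$ and passed through a linear filter. One unit can do both if $A_j$ and $B_j$ have a variable in common.

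**Definition 8 (Design):** Let $N\ge3$. A design of size $n$ with parameters $m,q\ge1$ consists of the following data for $j=1,\dots,n$:

- an index $\alpha_j\in\{1,\dots,m\}$,
- monomials $A_j=x_{\alpha_j}A_j'$ and $B_j=x_{\alpha_j}B_j'$ in $x_1,\dots,x_m$, of degrees $k$ and $l$,
- a real filter $C_j(S)=\sum_{s=0}^qC_{j,s}S^s$.

The *span* of the design is the space spanned by the $n^2$ polynomials $C_j(S)[A_j\cdot SB_i]$.

**Proposition 9 (From designs to networks):** Let $\sigma$ be admissible and let $U$ be the span of a design of size $n$. Then

$$\nu(SU)\le n+\nu(\mathcal P_{N-1,\,m+q+2})+O\big(m^{l-1}+qm^{k-1}\big),$$

where the implied constant depends only on $N$.

It remains to find a design of size about $\sqrt D$ with a large span. The products $A_j\cdot SB_i$ then hit each monomial about once on average, but many monomials are missed and others are hit repeatedly. The filters move the surplus into the gaps along each *orbit* $X,SX,S^2X,\dots$ of a monomial $X$. The next lemma shows that almost nothing is lost in this process.

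**Lemma 10 (Filling an orbit):** Let $\varepsilon>0$ and $q\ge1$, and let $J=\{\tau^-,\dots,\tau^+\}$ consist of at least $(3+2/\varepsilon)q$ consecutive nonnegative integers. Let $\mathcal R\subset J\times(0,1)$ be a finite set of pairs $(\tau,\mu)$ such that any $q$ consecutive values of $\tau$ in $J$ carry at least $(1+\varepsilon)q$ pairs. Put

$$C^\mu(S)=\sum_{s=0}^q\zeta^{(s-\mu)^2}S^s. \tag{5}$$

For all sufficiently small $\zeta>0$, the linear span of the polynomials $S^\tau C^\mu(S)$, $(\tau,\mu)\in\mathcal R$, contains $S^a$ whenever $\tau^-+q-1\le a\le\tau^+$.

Thus the number of hits only has to be correct on average over pieces of each orbit. This can be arranged by congruence conditions on the lags.

**Proposition 11 (Small designs):** Let $N\ge3$ and $0<\varepsilon<1/2$ be fixed. There is a constant $L$ such that, for all large $d$, there is a design with

$$m=d+O(\sqrt d),\qquad q=O(\sqrt d),\qquad n\le(1+2\varepsilon+o(1))\sqrt D,$$

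whose span contains all monomials of degree $N$ in $x_L,\dots,x_{d-1}$.

Monomials of lower degree, and monomials containing one of the most recent inputs, are treated by induction on $N$. This gives the main result.

**Theorem 12 (Main result):** Let $\sigma$ be admissible and let $N\ge3$ be fixed. Then, as $d\to\infty$,

$$\boxed{\,n^*(N,d)=(1+o(1))\sqrt{\binom{N+d}{N}}\,}$$

Moreover, there are numbers $n_d=(1+o(1))\sqrt D$ with the following property. For every real polynomial $P$ of degree at most $N$ in $d$ variables and every $\delta>0$, some RP with $n_d$ hidden units and a stable steady initial state satisfies both $\mathcal T_N\{f_{\rm RP}\}=P$ and (3).

The number $n_d$ does not depend on $\delta$. For the logistic function and $\tanh$, Proposition 7 shows that it is also asymptotically minimal for the requirement (3) alone. Table I compares the architectures.

| Network | Storage of past inputs | Hidden units | Status |
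|---|---|---|---|
| MLP, one hidden layer | external | $D/d$ | necessary [1] |
| MLP, any depth | external | $2\sqrt D$ | necessary [1] |
| RP without cycles | counted | $\sqrt{2D}$ | necessary (Remark 13) |
| RP | counted | $\sqrt D$ | necessary and sufficient |

TABLE I. Leading terms of the number of hidden units for admissible $\sigma$, fixed order $N\ge3$ and $d\to\infty$.

**Remark 13 (Cycles are needed):** If the connections between the hidden units contain no directed cycle, then $\mathbf W$ is strictly triangular after renumbering. The proof of Proposition 7 then gives $n(n-1)/2+4n\ge D$, hence $n\ge\sqrt{2D}-7/2$. So the size in Theorem 12 requires feedback loops, although (1) has finite memory.

**Remark 14 (Orders one and two):** The second assertion of Theorem 12 is false for $N\le2$. Take $P=x_{d-1}$ and $n<d$. By the Borsuk-Ulam theorem, two antipodal input words on the boundary of $[-1,1]^d$ lead to the same state $\mathbf h(d)$. If both are continued by zeros, they give the same outputs $y(d),\dots,y(2d-1)$. This contradicts (3) for $\delta<1$. Hence $d$ units are needed, whereas $\sqrt D\le(1+o(1))d/\sqrt2$.

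## V. Conclusions

For truncated Volterra series with one input, fixed order $N\ge3$ and growing memory, the minimal number of recurrent hidden units was determined asymptotically for all admissible activation functions. It is the square root of the number of coefficients, which is half of Trenn's lower bound for MLPs of arbitrary depth. Two properties of recurrent networks make this possible: a unit can send and receive at the same time, and delayed copies of a result are almost free.

The proof gives no useful bound on the weights, and it does not cover orders which grow with $d$. It also remains open whether the same number of units suffices if all Volterra coefficients of order at most $N$ with a lag of $d$ or more must vanish exactly.

## Appendix

### Proof of Proposition 5

The additional unit supplies the constant term, so assume $P\in\mathcal P_{N,d}$. Let $|Q|_1$ be the sum of the moduli of the coefficients of $Q$, so that $\|Q\|\le|Q|_1$. Apply Definition 4 to the ball

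$$\mathcal K=\{Q\in\mathcal P_{N,d}:|Q-P|_1\le\delta/2\}$$

with accuracy $\delta/(2D)$.

Let $f_Q$ be the output at time $d$ of the network for $Q$, as a function of the $d$ inputs. It is holomorphic on the open unit polydisc, real for real arguments, and zero at the origin. The map $T(Q)=\mathcal T_N\{f_Q\}\in\mathcal P_{N,d}$ is continuous. By Cauchy's estimate, every coefficient of $T(Q)-Q$ has modulus at most $\delta/(2D)$. Therefore $Q\mapsto P+Q-T(Q)$ maps $\mathcal K$ into itself.

Brouwer's theorem gives a fixed point $Q$, which means $T(Q)=P$. The corresponding network satisfies $\|y-P\|\le\|y-Q\|+|Q-P|_1\le\delta$. ∎

### Proof of Lemma 6

Since $\varphi^{(r)}(0)\ne0$,

$$\frac1{\lambda^r\varphi^{(r)}(0)}\sum_{i=0}^r(-1)^{r-i}\binom ri\varphi(i\lambda\xi)\longrightarrow\xi^r\qquad(\lambda\to0),$$

uniformly for bounded $\xi\in\mathbb C$. For small real $\lambda$ all arguments lie in $\Delta$. By polarization, $\xi_1\cdots\xi_r$ is a real linear combination of the $2^r$ powers $(\pm\xi_1\pm\dots\pm\xi_r)^r$. Hence $c_N=(N+1)2^N$ suffices. ∎

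### Proof of Proposition 7

An RP has $n^2+4n$ parameters, including the initial state. The $D$ coefficients of $\mathcal T_N\{f_{\rm RP}\}$ depend smoothly on them. If $n^2+4n<D$, the image of this map has measure zero in $\mathbb R^D$. This proves the first assertion.

For the second assertion, choose $D$ points of $[-1,1]^d$ at which polynomials of degree at most $N$ can take arbitrary values. The smooth map from the parameters to the values of $f_{\rm RP}$ at these points then has dense image in $\mathbb R^D$. This image is definable in the real field with exponentiation, which is o-minimal by Wilkie's theorem [14]. In an o-minimal structure every definable subset of $\mathbb R^D$ is a finite union of cells, each of which is open or nowhere dense [15, Ch. 3]. Hence the image has interior points, and again $n^2+4n\ge D$. ∎

### Proof of Proposition 9

Let $\mathcal K\subset SU$ be compact. Choose real coefficients $\omega_{ji}$, depending linearly on $P\in SU$, such that

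$$P=S\sum_{j,i}\omega_{ji}\,C_j(S)[A_j\cdot SB_i]. \tag{6}$$

Let $G$ bound $\sum_i|\omega_{ji}|$ for all $j$ and all $P\in\mathcal K$. The network depends on a small number $\eta>0$. In the error estimates, $O(\cdot)$ refers to $\eta\to0$. Its constants may depend on the design, on $\varphi$ and on $\mathcal K$, but not on $P$, $t$ or the test input.

*Step 1: Memory.* A chain of gates stores $x_0,\dots,x_m$. Further gates store the squares of these variables and all their nonconstant monomials of degree less than $l$. Since $l\ge2$, this takes $O(m^{l-1})$ units. The gates are chosen so that all these signals have error at most $\eta^6$.

Each of these monomials which does not contain $x_0$ is the delay of another one, so it is available as well as stored. In the definitions of connections below, monomials stand for these approximations.

*Step 2: Main units.* Since $\varphi'(0)\varphi''(0)\ne0$, there are real $\lambda_1,\lambda_2$ with

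$$\varphi'(\lambda_1z+\lambda_2z^2)/\varphi'(0)=1+z+O(z^3)\qquad(z\to0).$$

For $1\le\alpha\le m$ the signal $\xi_\alpha=\lambda_1\eta^2x_\alpha+\lambda_2\eta^4x_\alpha^2$ is available. Introduce $m$ reference units $\bar z_\alpha$ and $n$ main units $z_j$ by

$$\bar z_\alpha=\varphi(\xi_\alpha),\qquad z_j=\varphi(\xi_{\alpha_j}+\eta^6e_j),$$

where

$$e_j=B_j'+\eta^3g_j,\qquad g_j=\eta^{-2}\sum_i\omega_{ji}\,S(r_i-B_i'),\qquad r_j=\frac{z_j-\bar z_{\alpha_j}}{\eta^6\varphi'(0)}.$$

The signals $r_j$ are stored. Hence $g_j$ and $e_j$ are available, and these equations define a centred network.

For small $\eta$, the bound $|g_j(t)|\le G+1$ holds for all $j$ and $t$. This is shown by induction. For $t\le1$ one has $g_j(t)=0$. Suppose the bound holds at time $t$. Then $e_j(t)=O(1)$, so the arguments of $\varphi$ are $O(\eta^2)$ and lie in $\Delta$. Taylor's formula gives, at time $t$,

$$r_j=\frac{\varphi'(\xi_{\alpha_j})}{\varphi'(0)}\,e_j+O(\eta^6)=(1+\eta^2x_{\alpha_j})\,e_j+O(\eta^6). \tag{7}$$

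In particular $r_j-B_j'=\eta^2B_j+O(\eta^3)$. At time $t+1$ this yields

$$g_j=\sum_i\omega_{ji}\,SB_i+O(\eta). \tag{8}$$

Since $\|B_i\|\le1$, the bound holds at time $t+1$, provided $\eta$ is below a threshold which does not depend on $t$.

Thus (7) and (8) hold at all times. Together they give

$$\eta^{-5}(r_j-e_j)=\eta^{-3}B_j+x_{\alpha_j}\sum_i\omega_{ji}\,SB_i+O(\eta). \tag{9}$$

*Step 3: Output.* The individual signals $e_j$ are not stored, but only a few combinations of them are needed. For each monomial $M$ of degree $k-1$ in $x_1,\dots,x_m$ and each $s\in\{0,\dots,q\}$, one gate stores the available signal $\sum_{j:A_j'=M}C_{j,s}e_j$ with error at most $\eta^6$. Then

$$Y_{M,s}=\eta^{-5}\sum_{j:A_j'=M}C_{j,s}(r_j-e_j)$$

is stored with error at most $\eta$. A second gate stores $SM\cdot SY_{M,s}$, where the factor $SM$ is omitted if $k=1$. Hence the signals $Z_s=\sum_MS(MY_{M,s})$ are stored.

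By Horner's rule, $q$ further gates suffice to store $\sum_sS^sZ_s$. These gates and the product gates have arguments of size $O(\eta^{-3})$, and they are chosen with error at most $\eta$ on that range. By (6) and (9), the resulting signal is

$$P+\eta^{-3}Q+O(\eta),\qquad\text{where}\quad Q=S\sum_jC_j(S)[A_j'B_j].$$

The polynomial $Q$ does not depend on $P$. Its degree is at most $(k-1)+l=N-1$ and its lags are at most $m+q+1$. A parallel network with $\nu(\mathcal P_{N-1,m+q+2})$ units therefore produces $\eta^{-3}Q$ with error at most $\eta$. Subtracting its output gives $\|y-P\|=O(\eta)$. Apart from the parallel network, this step uses $O(qm^{k-1})$ units.

*Step 4: Continuity and stability.* The number $\eta$ and all gates can be chosen once for the whole of $\mathcal K$. The weights are then continuous in $P$.

The parallel network is stable. Outside it, cycles occur only among the main units. The weight from $z_i$ to $z_j$ is

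$$\eta^6\cdot\eta^3\cdot\eta^{-2}\,\frac{\omega_{ji}}{\eta^6\varphi'(0)}=\frac{\eta\,\omega_{ji}}{\varphi'(0)}.$$

So this part of $\varphi'(0)\mathbf W$ is block triangular, and its only nonzero diagonal block is $\eta(\omega_{ji})$. The spectral radius of this block is at most $\eta G$, which is less than one for small $\eta$. ∎

### Proof of Lemma 10

Let $c(\tau)$ be the number of pairs with first entry $\tau$, and put

$$F(a)=\sum_{\tau^-\le\tau<a}\big(c(\tau)-1\big),\qquad\tau^-\le a\le\tau^++1.$$

Let $F$ take its minimum at $\tau_0$ and its maximum at $\tau_1+1$. Since $F(a+q)>F(a)$ whenever both sides are defined,

$$\tau_0\le\tau^-+q-1,\qquad\tau_1\ge\tau^+-q+1.$$

The interval $J_0=\{\tau_0,\dots,\tau_1\}$ therefore has at least $q+2q/\varepsilon$ elements. The number of pairs carried by a subinterval $I\subset J_0$ has the following lower bounds.

1. It is always at least $(1+\varepsilon)q\lfloor|I|/q\rfloor\ge(1+\varepsilon)(|I|-q)$.
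2. It is at least $|I|$ if $I$ contains an endpoint of $J_0$, by the choice of $\tau_0$ and $\tau_1$.
3. It is at least $|J_0|+q$ if $I=J_0$, by the first bound and $\varepsilon(|J_0|-q)\ge2q$.

Call the integers $a\in\{\tau_0,\dots,\tau_1+q\}$ *columns*. Join a column $a$ to all pairs $(\tau,\mu)\in\mathcal R$ with $\tau\in J_0\cap[a-q,a]$.

An interval $\{a,\dots,a'\}$ of columns is joined to the pairs carried by $I=J_0\cap[a-q,a']$. There are at least $a'-a+1$ such pairs. This follows from the first bound if neither end of $[a-q,a']$ is cut off, from the second if one end is cut off, and from the third if both are.

An arbitrary set of columns splits into groups in which successive columns have overlapping intervals $J_0\cap[a-q,a]$. Different groups have disjoint neighbourhoods, and each group has the same neighbourhood as the smallest interval of columns containing it. So Hall's condition holds, and all columns can be matched to distinct pairs.

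Order the matched pairs by the numbers $\tau+\mu$, which are distinct, and call these numbers $\theta_1<\theta_2<\cdots$. Order the columns as $a_1<a_2<\cdots$. Then the $i$-th pair is joined to the $i$-th column. Indeed, crossings can be removed from the matching: if $\tau\le\tau'$, $a\le a'$ and both $a'-\tau$ and $a-\tau'$ lie in $[0,q]$, then so do $a-\tau$ and $a'-\tau'$.

For the matched pairs, all exponents occurring in $S^\tau C^\mu(S)$ are columns. Their coefficient matrix is therefore square. Its entry $(i,j)$ is either zero or $\zeta^{(a_j-\theta_i)^2}$, and no diagonal entry is zero. By the strict rearrangement inequality, the identity is the only permutation $\pi$ which minimizes $\sum_i(a_{\pi(i)}-\theta_i)^2$. For small $\zeta$ the diagonal term thus dominates the determinant, and the matrix is invertible. Hence the span contains $S^a$ for every column $a$, and the columns include the asserted range. ∎

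### Proof of Proposition 11

For a monomial $X$, let $\|X\|_{\rm lag}$ be the sum of its lags, counted with multiplicity. The number $q$ is chosen below, and

$$m=d+\lceil(3+2/\varepsilon)q\rceil.$$

First a list $\mathcal A$ of monomials of degree $k$, with repetitions, and a set $\mathcal B$ of monomials of degree $l$ are constructed. All of them are monomials in $x_1,\dots,x_m$. They are combined into a design in Step 4.

*Step 1: The two families.* The squarefree members are chosen as follows.

If $N$ is even, put $\rho=\binom Nk^{-1/2}=k!/\sqrt{N!}\le1/\sqrt6$. Fix distinct primes $q_1,q_2>N$ and integers $p_1,p_2$ with

$$(1+\varepsilon)\rho\le p_i/q_i\le(1+2\varepsilon)\rho<1,$$

and let $q=q_1q_2$. A squarefree $A$ is listed once in $\mathcal A$ if the residue of $\|A\|_{\rm lag}$ modulo $q_1$ lies in $\{0,\dots,p_1-1\}$. A squarefree $B$ belongs to $\mathcal B$ if the residue of $\|B\|_{\rm lag}$ modulo $q_2$ lies in $\{0,\dots,p_2-1\}$.

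If $N$ is odd, let $q$ be the largest integer with $q\equiv1\pmod l$ and $q\le\sqrt{N!\,d}/l!$. Every squarefree $A$ is listed

$$p_0=\Big\lceil(1+\varepsilon)\,k!\sqrt{d/N!}\Big\rceil$$

times in $\mathcal A$. A squarefree $B$ belongs to $\mathcal B$ if $q$ divides $\|B\|_{\rm lag}$.

In both cases every $A$ which is not squarefree is listed $2q$ times, and every $B$ which is not squarefree belongs to $\mathcal B$. These are $O(qm^{k-1}+m^{l-1})=o(\sqrt D)$ entries. The entries of $\mathcal A$ receive pairwise different numbers $\mu\in(0,1)$ and the corresponding filters (5).

*Step 2: Counting along an orbit.* Let $X$ be a monomial of degree $N$ with smallest lag $0$ and largest lag $w\le d-1$. Put $J=\{2,\dots,m-w\}$, so that $|J|\ge m-d\ge(3+2/\varepsilon)q$.

Let $\mathcal R$ consist of the pairs $(\tau,\mu)$, $\tau\in J$, for which the entry $A$ with number $\mu$ satisfies $A\cdot SB=S^\tau X$ for some $B\in\mathcal B$. Each factorization $X=X_1X_2$ into degrees $k$ and $l$ gives the candidates

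$$A=S^\tau X_1,\qquad B=S^{\tau-1}X_2.$$

They are monomials in $x_1,\dots,x_m$, with lag sums $\|X_1\|_{\rm lag}+k\tau$ and $\|X_2\|_{\rm lag}+l(\tau-1)$. Different factorizations give different pairs. Consider $q$ consecutive values of $\tau$.

- Let $X$ be squarefree and $N$ even. By the Chinese remainder theorem, each of the $\binom Nk$ factorizations gives $p_1p_2$ pairs. The total is at least $(1+\varepsilon)^2q$.
- Let $X$ be squarefree and $N$ odd. Since $l$ is invertible modulo $q$, each factorization gives $p_0$ pairs. The total is at least $(1+\varepsilon)\sqrt{N!\,d}/l!\ge(1+\varepsilon)q$.
- Let $X$ contain a square and $k\ge2$. Choose $X_1$ to contain it. At least one of the $q$ values of $\tau$ gives $B\in\mathcal B$, and this value carries at least $2q$ pairs.
- Let $X$ contain a square and $k=1$, so that $N=3$. Choose $X_2$ to be this square. Then every $\tau$ carries at least $p_0$ pairs, and $p_0\ge2$ for large $d$.

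So Lemma 10 applies in all cases. There are finitely many $X$, hence one value of $\zeta$ serves for all of them. It follows that the span of the polynomials $C^\mu(S)[A\cdot SB]$ contains $S^aX$ for $q+1\le a\le m-w$. In particular, it contains all monomials of degree $N$ in $x_{q+1},\dots,x_{d-1}$. For even $N$ the number $q$ does not depend on $d$, and one can take $L=q+1$.

*Step 3: Small lags for odd $N$.* Put $r=\lceil\sqrt q\rceil$. Add to $\mathcal A$ every monomial of degree $k$, once with each of the filters $1,S,\dots,S^{r-1}$. Add to $\mathcal B$ every monomial of degree $l$ whose smallest lag is one of $1,1+r,\dots,1+(r-1)r$. Since $l-1=k$, these are $O(rm^k)=O(d^{k+1/4})=o(\sqrt D)$ new entries.

Let $X$ be as in Step 2, and let $2\le a\le q$ and $a+w\le d-1$. Write $a=2+s+rs'$ with $0\le s,s'<r$. Choose a factorization in which $x_0$ divides $X_2$. Then

$$S^aX=S^s\big[S^{2+rs'}X_1\cdot S(S^{1+rs'}X_2)\big],$$

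and the right side is formed from the new entries. So $L=2$ can be taken for odd $N$.

*Step 4: Pairing.* Let each squarefree entry from Step 1 distribute a total weight of one equally among its variables. The two families are treated separately.

Let $e\ge2$ and $q'\ge1$. The number of squarefree monomials of degree $e$ which contain a given variable and have a given lag sum modulo $q'$ is at most $m^{e-2}\lceil m/q'\rceil/(e-1)!$. This is seen by choosing the other lags in order, the last one being restricted to a residue class. Hence the weight which one variable receives from one family is at most

$$\frac{p_i\,m^{k-2}\lceil m/q_i\rceil}{k!}\quad(N\text{ even}),\qquad\frac{p_0\,m^{k-1}}{k!}\ \text{ or }\ \frac{m^{l-2}\lceil m/q\rceil}{l!}\quad(N\text{ odd}).$$

By the choices in Step 1, all these numbers are bounded by some

$$\Lambda=(1+2\varepsilon+o(1))\frac{m^{N/2-1}}{\sqrt{N!}}.$$

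Any $s$ of the entries of one family therefore involve at least $s/\Lambda$ variables. By Hall's theorem, each entry can be assigned to one of its variables so that no variable receives more than $\lceil\Lambda\rceil$ entries of that family.

Create $\lceil\Lambda\rceil$ indices $j$ with $\alpha_j=\alpha$ for each $\alpha\in\{1,\dots,m\}$. Distribute among them the entries of $\mathcal A$ assigned to $x_\alpha$, with their filters, and also the entries of $\mathcal B$ assigned to $x_\alpha$. Each of the $o(\sqrt D)$ remaining entries gets an index of its own, with $\alpha_j$ equal to one of its lags. Vacant places are filled with powers of $x_{\alpha_j}$ and zero filters.

The result is a design whose span contains all polynomials used in Steps 2 and 3. Since $m=(1+o(1))d=o(\sqrt D)$, its size is at most

$$m\lceil\Lambda\rceil+o(\sqrt D)=(1+2\varepsilon+o(1))\sqrt D.\qquad∎$$

### Proof of Theorem 12

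By Propositions 5 and 7, it suffices to show

$$\nu(\mathcal P_{N,d})\le(1+o(1))\sqrt D. \tag{10}$$

This is done by induction on $N$. The only hypothesis needed is

$$\nu(\mathcal P_{N-1,2d})=O\big(d^{(N-1)/2}\big)=o(\sqrt D). \tag{11}$$

For $N=3$ it is (4), and for $N>3$ it follows from (10) for $N-1$.

Fix $\varepsilon\in(0,1/2)$ and take $L$ and the design of Proposition 11, with span $U$. Then

$$\mathcal P_{N,d}\subset\mathcal P_{N-1,d}+SU+V,$$

where $V$ is spanned by the monomials of degree $N$ in $x_0,\dots,x_{d-1}$ whose smallest lag is at most $L$.

The first summand has cost $o(\sqrt D)$ by (11). For the second, $m+q+2\le2d$ for large $d$, and $m^{l-1}+qm^{k-1}=o(\sqrt D)$. Proposition 9 and (11) therefore give

$$\nu(SU)\le(1+2\varepsilon+o(1))\sqrt D.$$

Sorting monomials by their smallest lag and by the exponent of that variable, every element of $V$ can be written as

$$\sum_{a=0}^LS^a\Big[\gamma_ax_0^N+\sum_{e=1}^{N-1}x_0^e\cdot SQ_{a,e}\Big],$$

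where $\gamma_a\in\mathbb R$ and $Q_{a,e}\in\mathcal P_{N-1,d}$ depend linearly on the element. Use a separate network for each $Q_{a,e}$. Its output is stored, so $SQ_{a,e}$ is available with arbitrarily small error. A bounded number of gates then stores the brackets and, by Horner's rule, the whole sum. No new cycles arise, so the network is stable. Hence

$$\nu(V)\le(L+1)(N-1)\,\nu(\mathcal P_{N-1,d})+O(1)=o(\sqrt D).$$

Adding the three costs gives $\limsup_{d\to\infty}\nu(\mathcal P_{N,d})/\sqrt D\le1+2\varepsilon$. Since $\varepsilon$ was arbitrary, (10) follows. The theorem holds with $n_d=\nu(\mathcal P_{N,d})+1$. ∎
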